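# Hypernode Automata versus Hμ over Kripke Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypernode automaton quantifies over traces afresh after every action, whereas the asynchronous fixpoint logic Hμ quantifies only at the outset. Bartocci, Henzinger, Nickovic, and Oliveira da Costa conjectured that the two formalisms are incomparable, and proposed a one-node automaton as a witness. We show that this automaton is expressible in Hμ with four quantifiers. We then determine exactly which automata are expressible, over finite Kripke structures in which another action always remains possible. On the structures with infinitely many traces, every hypernode automaton translates effectively into Hμ. On all structures, an automaton is expressible if and only if the formula of each recurrent node is equivalent, on finite sets, to a universal formula. The lower bound holds for every logic with outermost trace quantifiers, and it proves incomparability by a different witness. With at least two variables and two values, expressibility is $\Sigma^0_2$-complete, and the number of quantifiers needed has no computable bound. With one variable, expressibility is decidable.

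## 1 Introduction

Most logics for asynchronous hyperproperties first bind a fixed number of traces and then compare them. The fixpoint logic Hμ [12] has this form, and it subsumes stuttering HyperLTL, context HyperLTL, and asynchronous HyperLTL [5]. Hypernode automata [1] work in the opposite order. Actions cut a set of traces into slices, and each slice must satisfy a formula with its own trace quantifiers.

The authors of [1] argue that this order gives new expressive power, and in their Section 5 they state two conjectures. The first is that hypernode automata and Hμ are incomparable. The second is that Hμ cannot express a particular automaton, which asks for a greatest segment in every slice. Their reason is that there are infinitely many slices, with segments of unbounded length, and each slice may need its own witness.

We refute the second conjecture and prove the first. Our main result locates the exact boundary between the two formalisms over finite Kripke structures, the models for which Hμ was introduced. It turns out that unbounded segments help Hμ. As soon as a structure has infinitely many traces, six of them can name any slice, and all trace quantifiers can be moved to the front. The separation is therefore due entirely to structures with finitely many traces. On those, a Hales–Jewett argument shows that only universal formulas can be checked again and again by a fixed quantifier prefix.

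Section 2 treats the conjectured witness. Section 3 gives the definitions, Section 4 proves the results, and Section 5 discusses earlier work.

#### Summary of contributions

Call a finite, pointed, action-labeled Kripke structure a *system* if another action always remains possible in it.

1. The witness proposed in [1] is equivalent to a $\forall\forall\exists\forall$ sentence of Hμ on all nonempty sets of infinite traces (Proposition 5).
2. Every hypernode automaton is effectively equivalent to an Hμ sentence on systems with infinitely many traces (Theorem 9).
3. An automaton is expressible in Hμ on all systems iff its recurrent nodes carry formulas that are universal on finite sets. Otherwise no logic with outermost trace quantifiers expresses it (Theorem 13).
4. With at least two variables and two values, this criterion is $\Sigma^0_2$-complete and the cost of translation has no computable bound. With one variable, the criterion is decidable (Theorem 16).

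## 2 Motivating Example

The automaton proposed in [1] has one action and one node, labeled by

$$\varphi_{\max}=\exists\pi\,\forall\pi'\; x(\pi')\precsim x(\pi).$$

The action cuts every trace into blocks $0,1,2,\dots$. In each block, the values of $x$ form a word once stuttering is removed. The automaton requires that, at each index $i$, the words of all traces have a greatest element in the prefix order.

Consider the sentence

$$\forall\alpha\,\forall\beta\,\exists\pi\,\forall\pi'\;\bigl(\mathit{Comp}(\alpha,\beta)\wedge \mathit{Max}(\alpha,\beta,\pi,\pi')\bigr). \tag{1}$$

Here *Comp* says that the words of $\alpha$ and $\beta$ are prefix-comparable at every index. *Max* says that, at the first index where the words of $\alpha$ and $\beta$ differ, the word of $\pi'$ is a prefix of the word of $\pi$. It is true if there is no such index.

If the automaton accepts a nonempty set of traces, then (1) holds. Indeed, two prefixes of one word are comparable, and $\pi$ can be chosen to carry the greatest word at the relevant index.

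Conversely, suppose that (1) holds, and that $i$ is the first index without a greatest word. By *Comp*, the words at index $i$ form a chain, so there are infinitely many of them. At every earlier index there are only finitely many words, because all are prefixes of a greatest one. By the pigeonhole principle, two traces $\alpha,\beta$ have the same words before $i$ and different words at $i$. For this pair, (1) provides a greatest word at $i$, a contradiction.

So it suffices that a bounded number of traces can point to a violation whenever there is one. All our translations rest on this observation.

## 3 Hypernode Automata and Hμ

Fix finite nonempty sets $X$ of program variables, $\Sigma$ of values, and $A$ of actions.

### 3.1 Hypernode Automata

A *segment* assigns to each variable a nonempty word over $\Sigma$ with no two equal adjacent letters. A nonempty finite sequence of valuations determines a segment: take the values of each variable separately and remove stuttering. Conversely, we *write* a segment as a sequence of valuations by repeating the last letters of its shorter words until all words have the length of the longest.

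Formulas of hypernode logic are built from atoms $x(\pi)\precsim y(\pi')$ by Boolean connectives and quantifiers. They are evaluated on sets of segments. The atom holds if the $x$-word of $\pi$ is a prefix of the $y$-word of $\pi'$. Working with reduced words agrees with the original semantics, by [1, Proposition 2]. Throughout, *models are nonempty*.

A *trace* is an infinite word over $\Sigma^X\times(A\cup\{\varepsilon\})$ with infinitely many labels in $A$. Cutting a trace $\rho$ after each such label gives its *blocks*, indexed from $0$. We write $\rho\langle i\rangle$ for the segment of block $i$, and $a_i(\rho)$ for the action that ends this block.

For a set $R$ of traces and $p=a_0\dots a_n$, let $R[p]$ consist of the traces in $R$ whose action sequence begins with $p$. Its *slices* are the sets $R[p]\langle i\rangle=\{\rho\langle i\rangle\mid\rho\in R[p]\}$ for $i\le n$.

**Definition 1** ([1]). A *hypernode automaton* $\mathcal H=(Q,\hat q,\gamma,\delta)$ has a finite set $Q$ of nodes, an initial node $\hat q$, a sentence $\gamma(q)$ of hypernode logic for each node $q$, and a transition function $\delta:Q\times A\to Q$. A set $R$ is *correct at index $i$* if

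$$R[p]\langle i\rangle\models\gamma\bigl(\delta(\hat q,a_0\dots a_{i-1})\bigr)$$

for every $p=a_0\dots a_n$ with $n\ge i$ and $R[p]\neq\emptyset$. The automaton *accepts* $R$ if $R$ is correct at every index.

A trace $\rho$ *visits* the node $\delta(\hat q,a_0(\rho)\dots a_{i-1}(\rho))$ at index $i$. We write $\Box\varphi$ for the automaton with one action and one node, labeled $\varphi$.

A *system* is a finite Kripke structure with one initial world, a valuation at each world, and transitions labeled in $A\cup\{\varepsilon\}$. We require that, from every reachable world, some transition labeled in $A$ can be reached. The traces of a system are those generated by infinite paths from the initial world. Each letter consists of the valuation of a world and the label of the transition taken from it. Every finite path extends to a path that generates a trace, so admitting finite paths as well would change no slice.

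Our criterion uses the following notions.

**Definition 2.** The *width* $\mathrm{wd}(\varphi)$ of a sentence $\varphi$ is the least $k\ge1$ with the following property: a finite nonempty set of segments satisfies $\varphi$ iff all its nonempty subsets of size at most $k$ do. If there is no such $k$, the width is infinite.

A model is *rooted* if it is finite and all its segments begin with the same valuation. A node is *feasible* if its formula has a finite model. A node $q$ is *recurrent* if $\gamma(\hat q)$ has a rooted model and some infinite run from $\hat q$ visits only feasible nodes and visits $q$ infinitely often.

Rooted models appear because a system has a single initial world.

**Proposition 3.** *We have $\mathrm{wd}(\varphi)\le k$ iff $\varphi$ is equivalent, on finite nonempty sets, to a sentence $\forall\pi_1\dots\forall\pi_k\,\theta$ with $\theta$ quantifier-free.*

*Proof.* Such a universal sentence holds iff it holds on all nonempty subsets of size at most $k$. For the other direction, obtain $\theta$ by expanding each quantifier of $\varphi$ into a disjunction or conjunction over $\pi_1,\dots,\pi_k$. Then $\theta$ says that $\{\pi_1,\dots,\pi_k\}\models\varphi$. ∎

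### 3.2 Logics with Outermost Trace Quantifiers

The quantifier-free formulas of Hμ [12] are given by

$$\psi::=\sigma_\pi\mid Z\mid\neg\psi\mid\psi\vee\psi\mid\bigcirc_\pi\psi\mid\mu Z.\psi,$$

where $\sigma$ is a letter and bound fixpoint variables occur positively. Each trace variable has its own *head*, which is a position in its trace. The atom $\sigma_\pi$ tests the letter under the head of $\pi$, the operator $\bigcirc_\pi$ advances this head alone, and fixpoints range over sets of tuples of head positions.

A *body* is such a formula without free fixpoint variables. An Hμ sentence is a prefix of trace quantifiers followed by a body, evaluated with all heads at $0$. On nonempty trace sets the usual prenexing rules apply, so we freely combine bodies by Boolean connectives and trace quantifiers.

In [12], quantifiers range over all infinite paths, which would include those with finitely many actions. This does not affect our results. The condition "infinitely many actions" is a body, to which quantifiers can be relativized. In the systems used for our lower bounds, all infinite paths satisfy it.

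A *prenex sentence* is an expression $Q_1\pi_1\dots Q_k\pi_k\,M(\pi_1,\dots,\pi_k)$, where $k\geq1$, each $Q_j$ is $\exists$ or $\forall$, and $M$ is an **arbitrary** relation on traces. Every Hμ sentence is a prenex sentence.

> **Expressibility problem.** Given a hypernode automaton $\mathcal H$, is there an Hμ sentence that holds in exactly those systems whose trace sets $\mathcal H$ accepts?

## 4 Expressibility

We first turn the observation of Section 2 into a general construction. We then treat systems with infinitely many and with finitely many traces, and combine the two cases.

### 4.1 Locating Slices

It is convenient to describe bodies operationally. A *program* has a finite deterministic control and one head for each of finitely many distinct trace variables. An instruction advances a head, branches on the truth of a body at the current positions, accepts, or rejects.

**Lemma 4.** *For every program, one can compute a body that holds exactly at the head positions from which the program accepts.*

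*Proof.* Introduce a variable $Z_s$ for each control state $s$. According to the instruction at $s$, equate $Z_s$ with

$$\bigcirc_\pi Z_{s'},\qquad(\theta\wedge Z_{s'})\vee(\neg\theta\wedge Z_{s''}),\qquad\mathit{true},\qquad\text{or}\qquad\mathit{false}.$$

The least solution of these equations describes acceptance after finitely many steps. Each of its components can be written with nested least fixpoints, by Bekić's principle. ∎

Hence one program can serve as a test inside another, without moving the latter's heads. Equality of two traces is a body, since a program can search for a difference.

A program can also test $x(\pi)\precsim y(\pi')$ on the current blocks, provided that $\pi,\pi'$ are distinct variables and their heads are at the beginnings of these blocks. It repeats three steps.

1. If the current $x$-value of $\pi$ differs from the current $y$-value of $\pi'$, reject.
2. Advance $\pi$ to the next change of $x$ in its block. If there is none, accept.
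3. Advance $\pi'$ to the next change of $y$ in its block. If there is none, reject.

**Proposition 5.** *On all nonempty sets of traces, $\Box\varphi_{\max}$ is equivalent to an Hμ sentence with prefix $\forall\forall\exists\forall$.*

*Proof.* Section 2 proves equivalence with (1). The negations of *Comp* and *Max* are accepted by programs that advance all heads block by block and use the test above. Apply Lemma 4. ∎

A *locator* is a program with one more instruction, *tick*, which moves no head. It *outputs* $i$ on a tuple of traces if, started with all heads at $0$, it accepts after exactly $i$ ticks.

**Lemma 6.** *Given $\mathcal H$ and a locator $\ell$, one can compute an Hμ sentence $\Phi_\ell$ such that, for every nonempty set $R$ of traces, $R\models\Phi_\ell$ iff $R$ is correct at every index that $\ell$ outputs on some tuple from $R$.*

*Proof.* We first represent the action sequences $p$ in Definition 1 by pairs of traces. Let $d(\beta,\beta')\in\mathbb N\cup\{\infty\}$ be the first index at which the actions of $\beta$ and $\beta'$ differ. Put

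$$p(i,\beta,\beta')=a_0(\beta)\dots a_n(\beta),\qquad n=\begin{cases}i&\text{if }d(\beta,\beta')=\infty,\\ \max(i,d(\beta,\beta'))&\text{otherwise.}\end{cases}$$

Fix $i$ and $\beta\in R$. As $\beta'$ ranges over $R$, the sets $R[p(i,\beta,\beta')]$ are exactly the sets $R[a_0(\beta)\dots a_n(\beta)]$ with $n\ge i$. To see this, take the least $n\ge i$ that yields a given set of the latter kind. If $n=i$, choose $\beta'=\beta$. Otherwise the set for $n-1$ is strictly larger, and every $\beta'$ in the difference has $d(\beta,\beta')=n$.

Let $\bar\alpha$ be the variables of $\ell$. Each of the following statements is a body.

- "$\ell$ outputs some $i$ on $\bar\alpha$, and $\beta$ visits $q$ at $i$." Run $\ell$. At each tick, advance $\beta$ by one block and update the node. Call this body $\mathit{Node}_q(\bar\alpha,\beta)$.
- "$x(\pi)\precsim y(\pi')$ holds at the output $i$," for distinct $\pi,\pi'$. Advance both heads by one block at each tick, and apply the prefix test at the end.
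- "$\pi\notin R[p(i,\beta,\beta')]$ for the output $i$." This means $d(\beta,\pi)\le i$ or $d(\beta,\pi)\le d(\beta,\beta')<\infty$. For the first condition, compare the next actions of $\beta$ and $\pi$ at each tick and once more at the end. For the second, read the three traces block by block until the actions of $\beta$ and $\beta'$ differ.

We may assume that every atom of every $\gamma(q)$ uses two distinct trace variables, because $x(\pi)\precsim y(\pi)$ is equivalent to $\exists\pi'\,(x(\pi)\precsim y(\pi')\wedge y(\pi')\precsim y(\pi))$. Obtain $\gamma(q)^*$ from $\gamma(q)$ by evaluating its atoms at the output $i$ and relativizing its quantifiers to $R[p(i,\beta,\beta')]$. Then

$$\Phi_\ell=\forall\bar\alpha\,\forall\beta\,\forall\beta'\;\bigwedge_{q\in Q}\bigl(\mathit{Node}_q(\bar\alpha,\beta)\to\gamma(q)^*\bigr)$$

has the required meaning. ∎

A set accepted by $\mathcal H$ satisfies $\Phi_\ell$ for *every* locator $\ell$. We therefore never need to control what a locator does on unintended inputs.

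### 4.2 Systems with Infinitely Many Traces

The *branching position* of two distinct traces is the first position at which their letters differ. Let $B(R)$ be the set of branching positions of pairs from $R$. It has *bounded gaps* if, for some $b\ge1$, any $b$ consecutive natural numbers include an element of $B(R)$.

**Lemma 7.** *If the trace set $R$ of a system is infinite, then $B(R)$ has bounded gaps.*

*Proof.* If all branching positions were below $n$, distinct traces would have distinct prefixes of length $n$, and $R$ would be finite. So there are two paths whose traces branch at some $c\ge|W|^2$, where $W$ is the set of worlds. These paths are in the same pair of worlds at two positions $s<t\le c$. Repeating the part from $s$ to $t$ in both paths shows that $c+j(t-s)\in B(R)$ for all $j\ge0$. Take $b=c+1$. ∎

The branching positions may all be large and lie in a single residue class, and the translation must not depend on the system. We overcome this by counting powers of two.

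**Lemma 8.** *There is a locator with six variables, the* ruler, *that outputs every natural number on tuples from $R$ whenever $B(R)$ has bounded gaps.*

*Proof.* Two heads on distinct traces form a *counter*. Its value is the number of simultaneous steps until their letters differ, so initially it is the branching position. A counter can be tested for zero, and a positive counter is decremented by advancing both heads.

The ruler has three counters $C_0,C_1,C_2$. Write $z_j$ for the zero test of $C_j$, and $D_j$ for the pair of next operators that decrements it. Let $(O,E)$ be the least solution of

$$\begin{aligned}
O&=z_1\vee z_2\vee(D_1O\wedge D_2E)\vee(D_1E\wedge D_2O),\\
E&=\neg z_1\wedge\neg z_2\wedge\bigl((D_1O\wedge D_2O)\vee(D_1E\wedge D_2E)\bigr).
\end{aligned}$$

As in Lemma 4, both components are bodies. Suppose that $C_1$ and $C_2$ have values $u$ and $v$. By Pascal's rule and induction on $u+v$, the body $O$ holds iff $\binom{u+v}{u}$ is odd, and $E$ holds iff it is even. By Kummer's theorem, $\binom{u+v}{u}$ is odd iff adding $u$ and $v$ in binary causes no carry. For $u\geq1$ and $v=u-1$, this happens iff $u$ is a power of two.

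The ruler is the following program.

> While $C_0\ne0$: decrement $C_2$; if $O$ holds, tick; decrement $C_1$; decrement $C_0$.
> After the loop, accept.

From initial values $(e,c,c)$ with $e\le c$, it outputs the number of powers of two in the interval $(c-e,c]$.

Let $b$ bound the gaps, let $i\ge0$, and fix $j$ with $2^j\ge2b$. Choose $c\in B(R)$ with

$$2^{j+i+1}-b\le c<2^{j+i+1}.$$

Then $c-2^j\ge b$, so we can choose $e\in B(R)$ with $c-2^j-b<e\le c-2^j$. It follows that $2^j\le c-e<2^{j+1}$. The powers of two in $(c-e,c]$ are therefore $2^{j+1},\dots,2^{j+i}$, and the output is $i$. ∎

**Theorem 9.** *For every hypernode automaton, one can compute an Hμ sentence that is equivalent to it on all systems with infinitely many traces.*

*Proof.* Apply Lemma 6 to the ruler, and use Lemmas 7 and 8. ∎

The ruler also applies to the logic $\mathrm{FO}[<,E]$ [10]. Its variables range over pairs of a trace and a position. Its atoms test letters, order along one trace, and equality of positions.

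**Corollary 10.** *Every $\mathrm{FO}[<,E]$ sentence is equivalent to an Hμ sentence on all systems with infinitely many traces.*

*Proof.* Represent $(\rho,i)$ by $\rho$ together with six traces on which the ruler outputs $i$. Relativize the quantifiers to tuples on which the ruler accepts. A program finds the letter at $(\rho,i)$ by advancing one position per tick. It compares two outputs by running two rulers alternately from tick to tick. Together with equality of traces, this defines all atoms. ∎

### 4.3 Systems with Finitely Many Traces

For a word $\lambda$ over $\{1,\dots,n,*\}$, let $\lambda(j)$ be the result of replacing every $*$ by $j$. The Hales–Jewett theorem [13] states that for all $n,r\ge1$ there is an $L$ with the following property. For every $r$-coloring of $\{1,\dots,n\}^L$, some $\lambda\in\{1,\dots,n,*\}^L$ contains $*$ and gives the same color to $\lambda(1),\dots,\lambda(n)$.

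**Lemma 11.** *Suppose that a prenex sentence with $k$ quantifiers is equivalent to $\mathcal H$ on all systems with finitely many traces. Then $\mathrm{wd}(\gamma(q))\le k$ for every recurrent node $q$.*

*Proof.* Let the sentence be $\Psi=Q_1\pi_1\dots Q_k\pi_k\,M$. Suppose that $q$ is recurrent and that $\varphi=\gamma(q)$ has width greater than $k$.

*Step 1: a violation that no $k$ traces notice.* We construct a finite nonempty set $I$ and maps $g_*,g_1,\dots,g_n$ from $I$ to segments such that:

- (a) $g_j(I)\models\varphi$ for $1\le j\le n$, but $g_*(I)\not\models\varphi$;
- (b) for every tuple in $I^k$, some $g_j$ with $1\le j\le n$ agrees with $g_*$ on all its entries.

Some finite nonempty set $T$ violates the condition for width at most $k$. There are two ways in which it can do so.

Suppose that $T\not\models\varphi$, although its nonempty subsets $S_1,\dots,S_n$ of size at most $k$ all satisfy $\varphi$. Take $I=T$, let $g_*$ be the identity, and let $g_j:T\to S_j$ fix $S_j$ pointwise.

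Suppose instead that $T\models\varphi$, although some nonempty $T'\subseteq T$ does not. Let $f:T\to T'$ fix $T'$ pointwise. Take $n=k+1$ and $I=T\times\{1,\dots,n\}$, and put

$$g_*(t,s)=f(t),\qquad g_j(t,s)=\begin{cases}t&\text{if }s=j,\\ f(t)&\text{otherwise.}\end{cases}$$

Then $g_*(I)=T'$ and $g_j(I)=T$. Property (b) holds because $k$ elements of $I$ miss some second component $j$.

*Step 2: a family of systems.* Since $q$ is recurrent, there is an ultimately periodic run $q_0a_0q_1a_1\dots$ from $\hat q$ that visits only feasible nodes and visits $q$ infinitely often. Fix a rooted model of $\gamma(\hat q)$, and a finite model of $\gamma(q')$ for every feasible node $q'$.

We may assume that $I$ is at least as large as each of these models: multiply $I$ by a finite set that the maps of Step 1 ignore. Fix a surjection $h$ from $I$ onto the rooted model, and surjections $h_{q'}$ onto the other models.

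Let $L$ be given by the Hales–Jewett theorem for $n$ letters and $2^{|I|^k}$ colors. Choose indices $0<i_1<\dots<i_L$ at which the run visits $q$. For $\lambda\in\{1,\dots,n,*\}^L$ and $\iota\in I$, let $\rho^\lambda_\iota$ be the trace with actions $a_0a_1\dots$ and segments

$$\rho^\lambda_\iota\langle i\rangle=\begin{cases}h(\iota)&\text{if }i=0,\\ g_{\lambda_l}(\iota)&\text{if }i=i_l,\\ h_{q_i}(\iota)&\text{otherwise,}\end{cases}$$

each written as in Section 3.1. Put $R_\lambda=\{\rho^\lambda_\iota\mid\iota\in I\}$.

This is a finite set of ultimately periodic traces with a common first valuation. It is therefore the trace set of a system, made of lassos that share only the initial world. All its traces have the same action sequence. So by (a), $\mathcal H$ accepts $R_\lambda$ iff $\lambda$ contains no $*$.

*Step 3: two systems that $\Psi$ confuses.* Define

$$M_\lambda=\{(\iota_1,\dots,\iota_k)\in I^k\mid M(\rho^\lambda_{\iota_1},\dots,\rho^\lambda_{\iota_k})\}.$$

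The map $\iota\mapsto\rho^\lambda_\iota$ is onto $R_\lambda$, so the truth of $\Psi$ on $R_\lambda$ depends only on $M_\lambda$. Color each word without $*$ by this relation. The Hales–Jewett theorem gives a word $\lambda$ containing $*$ such that

$$M_{\lambda(1)}=\dots=M_{\lambda(n)}.$$

Let $\bar\iota\in I^k$, and choose $j$ by (b). For every entry $\iota$ of $\bar\iota$, the traces $\rho^\lambda_\iota$ and $\rho^{\lambda(j)}_\iota$ are identical. Hence $\bar\iota\in M_\lambda$ iff $\bar\iota\in M_{\lambda(j)}=M_{\lambda(1)}$.

Thus $M_\lambda=M_{\lambda(1)}$, and $\Psi$ has the same truth value on $R_\lambda$ and $R_{\lambda(1)}$. But $\mathcal H$ rejects the first set and accepts the second, a contradiction. ∎

The same argument shows that Theorem 9 needs the traces to come from a system.

**Proposition 12.** *If the formula of some recurrent node of $\mathcal H$ has infinite width, then no prenex sentence is equivalent to $\mathcal H$ on all infinite sets of traces.*

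*Proof.* Repeat Steps 1 and 2, choosing $L$ for $2^{(k|I|)^k}$ colors. Let $\rho^\lambda_{\iota,m}$ be $\rho^\lambda_\iota$ preceded by $m$ copies of its first valuation, each labeled $\varepsilon$. This changes no segment.

There are finitely many pairs $(\lambda,\bar\iota)$. By Ramsey's theorem, there is an infinite $N\subseteq\mathbb N$ such that, for each pair, the truth of $M(\rho^\lambda_{\iota_1,m_1},\dots,\rho^\lambda_{\iota_k,m_k})$ for $\bar m\in N^k$ depends only on the order type of $\bar m$. There are at most $k^k$ order types. So, as $\lambda$ varies, $M$ induces at most $2^{(k|I|)^k}$ different relations on $I\times N$. Step 3 now applies to the infinite sets $\{\rho^\lambda_{\iota,m}\mid\iota\in I,\ m\in N\}$. ∎

### 4.4 The Boundary

**Theorem 13.** *For a hypernode automaton $\mathcal H$, the following are equivalent.*

1. *$\mathcal H$ is equivalent to an Hμ sentence on all systems.*
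2. *$\mathcal H$ is equivalent to a prenex sentence on all systems with finitely many traces.*
3. *The formula of every recurrent node has finite width, that is, it is equivalent to a universal sentence on finite nonempty sets.*

*Proof.* Clearly 1 implies 2. By Lemma 11 and Proposition 3, 2 implies 3. Assume 3, and let $\Phi$ be the conjunction of the sentences $\Phi_\ell$ for the following locators.

- The ruler.
- For each node $q$, a locator $\mathit{first}_q$ that outputs the first index at which its single trace visits $q$.
- For each recurrent node $q$, a locator $\mathit{fail}_q$ defined as follows. Let $\gamma(q)$ be equivalent on finite nonempty sets to $\forall\pi_1\dots\forall\pi_k\,\theta$. The locator reads $\alpha_1,\dots,\alpha_k$ block by block. It outputs the first index at which $\alpha_1$ visits $q$ and the $k$ segments falsify $\theta$. To test atoms within one segment, it has duplicate variables $\alpha'_1,\dots,\alpha'_k$, to which we assign the same traces.

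Every nonempty set accepted by $\mathcal H$ satisfies $\Phi$. Conversely, let the trace set $R$ of a system satisfy $\Phi$. If $R$ is infinite, it is accepted by Lemmas 6–8. So let $R$ be finite.

By the locators $\mathit{first}_q$, the set $R$ is correct at every index where one of its traces visits some node for the first time. Hence every visited node is feasible. Correctness at index $0$ also gives a rooted model of $\gamma(\hat q)$.

Suppose that $R$ is not correct at $i$, as witnessed by a slice $R[p]\langle i\rangle\not\models\gamma(q)$. Then the traces in $R[p]$ also visit $q$ before index $i$. Repeating the part of the run between the two visits shows that $q$ is recurrent.

The slice is finite, so there are $\alpha_1,\dots,\alpha_k\in R[p]$ whose segments at $i$ falsify $\theta$. On these traces, $\mathit{fail}_q$ outputs some $i'\le i$. At index $i'$ the run on $p$ is in node $q$, and the finite slice $R[p]\langle i'\rangle$ contains a tuple that falsifies $\theta$. So $R$ is not correct at $i'$, contrary to Lemma 6. ∎

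For one-node automata, the bound of Lemma 11 is exact.

**Corollary 14.** *Let $\varphi$ have a rooted model and finite width $k$. On systems with finitely many traces, the least number of quantifiers in a prenex sentence equivalent to $\Box\varphi$ is exactly $k$. For Hμ, it is between $k$ and $2k$.*

*Proof.* The node is recurrent, so Lemma 11 gives the lower bound. For the upper bound, take $\theta$ from Proposition 3, and say that all $k$-tuples of traces satisfy $\theta$ at every index. In Hμ, say that $\mathit{fail}_{\hat q}$ accepts no $2k$-tuple whose two halves are equal. ∎

**Corollary 15.** *If $|\Sigma|\ge2$, hypernode automata and Hμ are incomparable on systems. If also $|X|\geq 2$, no prenex sentence expresses $\Box\varphi_{\mathrm{ind}}$ on all systems, where*

$$\varphi_{\mathrm{ind}}=\forall\pi\,\forall\pi'\,\exists\pi''\,\bigl(x(\pi)\precsim x(\pi'')\wedge y(\pi')\precsim y(\pi'')\bigr)$$

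*is the independence formula of [1, Example 1].*

*Proof.* If a sentence has finite width, its finite models are closed under nonempty subsets. The sentence $\exists\pi\exists\pi'\,\neg(x(\pi)\precsim x(\pi'))$ has a rooted model with the $x$-words $0$ and $01$, but no singleton model. Writing segments as pairs of an $x$-word and a $y$-word, $\varphi_{\mathrm{ind}}$ has the rooted model $\{(01,0),(0,01),(01,01)\}$, whose first two elements do not form a model. Both sentences thus have infinite width, and Theorem 13 applies to the one-node automata that they label.

In the other direction, acceptance by a hypernode automaton is invariant under permutations of $\Sigma$. The Hμ property "every trace starts with $x=0$" is not. ∎

### 4.5 Deciding Expressibility

**Theorem 16.** *If $|X|=1$, the expressibility problem is decidable. If $|X|\ge2$ and $|\Sigma|\ge2$, it is $\Sigma^0_2$-complete, and no computable function of the size of an expressible automaton bounds the number of quantifiers needed to express it. Both lower bounds hold for one-node automata.*

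*Proof.* *One variable.* A finite set of segments is a forest under the prefix order, and the truth of a sentence depends only on the isomorphism type of this forest. By Kruskal's theorem [15], every infinite sequence of finite forests contains one that embeds, as an induced suborder, into a later one.

Suppose that the finite models of $\varphi$ are closed under nonempty subsets. Its inclusion-minimal finite nonempty non-models cannot embed properly into one another, so their sizes are bounded. Hence $\varphi$ has finite width. Finite width is therefore equivalent to this closure property.

The closure property, feasibility, and the existence of a rooted model can all be stated in the weak monadic second-order theory of the tree $\Sigma^*$, which is decidable [19]. So condition 3 of Theorem 13 is decidable.

*Membership in $\Sigma^0_2$.* In general, "$q$ is recurrent" is $\Sigma^0_1$, and "$\mathrm{wd}(\gamma(q))\le k$" is $\Pi^0_1$. Hence condition 3 is $\Sigma^0_2$.

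*Hardness.* We use two variables $x,y$. Further variables that a sentence does not mention leave its width unchanged. Regard a finite set $T$ of segments as a binary relation on the set $V$ of words that occur in it, and write $<$ for strict prefix. Every element of $V$ is the $x$-word or the $y$-word of a segment. So first-order statements about $(V,<,T)$ translate into hypernode logic.

Call $T$ *consistent* if:

- $V$ is linearly ordered;
- if $(u,v)\in T$ and $v<u$, no element of $V$ lies strictly between $v$ and $u$;
- if $(u,u)\in T$, then $u$ does not lie strictly between two elements of $V$;
- for each $u$, there is at most one $(u,v)\in T$ with $u<v$.

Consistency is inherited by subsets, and every inconsistency is witnessed by at most three segments.

Call $T$ *complete* if it is consistent, $V=\{v_1<\dots<v_N\}$ with $N\ge2$, and $T$ contains $(v_1,v_1)$, $(v_N,v_N)$, and, for each $j<N$, the pair $(v_{j+1},v_j)$ and a pair $(v_j,v_{f(j)})$ with $f(j)>j$. Every function $f$ with $j<f(j)\le N$ arises in this way, using prefixes of $0101\cdots$ as words.

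A complete set has no consistent proper superset. Indeed, the two loops forbid new words below $v_1$ or above $v_N$, and the pairs $(v_{j+1},v_j)$ forbid new words in between. On the existing words, the last three consistency conditions allow no pairs other than the $2N$ listed ones.

We encode a directed graph with $n\ge1$ vertices and $m$ edges by complete sets with $N=3m+n+1$. The vertices are numbered $3m+1,\dots,3m+n$, and $f$ maps each of them to $N$. For edge number $s$, where $0\le s<m$, we put $f(3s+1)=3s+2$, and let $f(3s+2)$ and $f(3s+3)$ be its source and target.

Being such a code is first-order definable. The vertices are the preimages of $N$, and they must form an interval ending at $N-1$. Call an earlier number a *pointer* if it is mapped to a vertex. Call it a *marker* if it is not a pointer and is mapped to its successor. The earlier numbers must follow the pattern $(\text{marker},\text{pointer},\text{pointer})^*$, which is a local condition, and no two triples may describe the same edge. The edge relation is then first-order definable as well.

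Given a first-order sentence $\chi$ about directed graphs, we can thus compute a sentence $\varphi_\chi$ of hypernode logic that says, on finite sets:

> $T$ is consistent and is not a code of a graph that satisfies $\chi$.

It has the rooted model $\{(0,0)\}$. A proper subset of a consistent set is consistent and not complete. Hence the finite models of $\varphi_\chi$ are closed under nonempty subsets. Its minimal finite nonempty non-models are some sets of size at most three, together with all codes of models of $\chi$. Consequently:

- $\mathrm{wd}(\varphi_\chi)$ is finite iff the finite models of $\chi$ have bounded size;
- $\mathrm{wd}(\varphi_\chi)$ exceeds the number of vertices of every finite model of $\chi$.

The standard proof of Trakhtenbrot's theorem (see [9]) computes, from a deterministic Turing machine, a sentence $\chi$ whose finite models encode its halting computations on arbitrary inputs. Each halting computation has at least one encoding and, up to isomorphism, finitely many. Each encoding is at least as large as the computation is long. By Theorem 13, $\Box\varphi_\chi$ is then expressible iff the machine halts on finitely many inputs. This property of machines is $\Sigma^0_2$-complete.

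Finally, modify the machine so that it diverges on all nonempty inputs. Then $\Box\varphi_\chi$ is always expressible. If the machine halts on the empty input, then by Lemma 11 every equivalent sentence has more quantifiers than the computation has steps. A computable bound on the number of quantifiers would therefore decide the halting problem. ∎

## 5 Related work

The two conjectures appear in [1, Section 5], and we know of no earlier proof or refutation of either. The journal version [2] adds synchronous node formulas, while we study the original asynchronous logic. None of our arguments uses the model-checking results of these papers.

Bozzelli, Maubert, and Pinchinat [4] showed that HyperLTL cannot express that all traces meet a condition at some common time. Gutsfeld, Müller-Olm, and Ohrem [12] expected the same for Hμ, and Bombardelli et al. [3] made a similar conjecture. Corollary 10 shows that no separation of $\mathrm{FO}[<,E]$ from Hμ in this direction can be obtained from systems with infinitely many traces alone. Lemma 11 makes no assumption about the quantifier-free part, so it also applies to the three extensions of HyperLTL studied in [5].

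The closest predecessor of Theorem 9 is a prenexing lemma of Regaud and Zimmermann [16, Lemma 3.1]. They move trace quantifiers past temporal operators by adding to the model one marked trace for each natural number, over a fresh proposition. Lemma 6 uses the same idea of representing time by traces. Their construction changes the model, so it does not compare expressive power. The ruler finds the numbers among the traces that the system already has. Its parity test exploits alternation in one-way multihead automata, a model studied by King [14].

Step 3 of Lemma 11 adapts the Ramsey method that Chandra, Furst, and Lipton [6] introduced for multiparty communication. Shraibman [17] explains the connection of this method with the Hales–Jewett theorem. Width is an analogue, for finite sets of segments, of $k$-safety [8]. The use of complete sets in Theorem 16 follows the counterexamples of Tait [18] and of Gurevich and Shelah [11] to the Łoś–Tarski theorem on finite structures. Chen and Flum [7] prove related undecidability results and noncomputable bounds for graphs.

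## 6 Conclusion

We characterized the hypernode automata that Hμ expresses on systems. An automaton goes beyond Hμ precisely when it can repeat a requirement that is not universal on finite sets, and in that case it goes beyond every logic with outermost trace quantifiers. Independence is such a requirement. The existence of a greatest segment is not, since on finite sets it only says that any two words are comparable.

We have not characterized expressibility over arbitrary sets of traces. There, condition 3 of Theorem 13 remains necessary and Proposition 5 remains valid, but Proposition 12 rules out a general translation like that of Theorem 9. It is open whether, in that setting too, every automaton expressible by a prenex sentence is expressible in Hμ.
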